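\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Max}{\textsc{White}}
\newcommand{\Min}{\textsc{Black}}
\newcommand{\up}[1]{\lceil #1\rceil_Q}
\newcommand{\dn}[1]{\lfloor #1\rfloor_Q}
\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\proof}{\noindent{\bf Proof}~~}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Simple Scaling Algorithm for Mean Payoff Stochastic Games with Perfect Information and Few Random Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

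\begin{abstract}
A BWR-game is a zero-sum mean payoff game on a digraph whose $n$ positions are divided among two players and chance. Suppose that $k$ positions are random, the rewards are integers of absolute value at most $R$, and the probabilities are multiples of $1/D$. Boros, Elbassioni, Gurvich and Makino proved that uniformly optimal pure stationary strategies can then be found in $(nDk)^{O(k)}R\cdot\polylog R$ time. We give a short and elementary proof of their theorem, with the bound $D^{4k}R\cdot\poly(n,\log D,\log R)$. The algorithm lowers potentials one at a time until a rounded local inequality holds everywhere, then doubles the scale and repeats. It makes no distinction between ergodic and non-ergodic games.
\end{abstract}

\section{Introduction}

\subsection{Basic concepts}

A \emph{BWR-game} $\cG$ is played by moving a token along the arcs of a finite digraph $G=(V,E)$ without sinks. The vertices, or \emph{positions}, are of three kinds, $V=V_B\cup V_W\cup V_R$. The next arc is selected by \Min\ in $V_B$ and by \Max\ in $V_W$. In a \emph{random} position $v\in V_R$, the arc $(v,u)$ is drawn with a given probability $p(v,u)>0$. Each arc $e$ carries a \emph{local reward} $r(e)\in\ZZ$. If $e_1,e_2,\ldots$ are the arcs traversed, then the payoff, which \Max\ maximizes and \Min\ minimizes, is
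\begin{equation}\label{payoff}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\EE[r(e_t)].
\end{equation}
A strategy is \emph{pure stationary} if it fixes one outgoing arc in each position of its owner. A \emph{situation} is a pair $s=(s_W,s_B)$ of such strategies. It is \emph{uniformly optimal} if, whatever the initial position, neither player can gain by switching to any other strategy, stationary or not. Such a situation always exists \cite{Gil57,LL69}, and its payoff from $v$ is the \emph{value} $\mu(v)$. To \emph{solve} the game is to find $\mu$ and a uniformly optimal situation. The game is \emph{ergodic} if $\mu$ is constant.

The model goes back to Gurvich, Karzanov and Khachiyan \cite{GKK88}. For $V_R=\emptyset$ it gives the deterministic mean payoff games, which have classical pseudo-polynomial algorithms \cite{ZP96,BCDGR11}. It also contains Condon's simple stochastic games \cite{Con92}, which were shown to be fixed-parameter tractable in $|V_R|$ by Gimbert and Horn \cite{GH09}; see also \cite{IM12}.

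Boros, Elbassioni, Gurvich and Makino \cite{BEGM15} proved that BWR-games with a fixed number of random positions can be solved in pseudo-polynomial time. Their proof has two parts. First, a pumping algorithm solves ergodic games and finds the positions of largest and smallest value. Second, the general case is reduced to this one by enumerating the orders of the random positions and analyzing parametrized games. The first part was later reproved by convex programming \cite{BEGM16}, and by value iteration in the work of Allamigeon, Gaubert, Katz and Skomra \cite{AGKS22}. Both approaches still need the second part to solve a general game.

In 2026, a preprint of OpenAI \cite[Theorem 11]{OAI26} gave a polynomial algorithm with no restriction on $|V_R|$; see the accounts in \cite{ACIT26,Fea26}. It rests on a recursive search that maintains weights on an implicitly stored, exponentially large pool of experts and calls the ellipsoid method. Using this search, Lu, Xiao and Fang \cite{LXF26} obtained a strongly polynomial algorithm for every fixed $|V_R|$.

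\subsection{Main result}

Put $n=|V|$ and $k=|V_R|$. Let $R\ge1$ be an integer with $|r(e)|\le R$ for all $e\in E$, and let $D$ be a common denominator of the probabilities ($D=1$ if $k=0$). Loops and parallel arcs are allowed. Among parallel arcs of a player we keep only the one best for that player, so that $|E|\le n^2+kD$.

\begin{theorem}\label{t-main}
Every BWR-game with parameters $n,k,R,D$ as above can be solved deterministically in $D^{4k}R\cdot\poly(n,\log D,\log R)$ time.
\end{theorem}

The polynomial does not depend on $k$. Hence Theorem~\ref{t-main} contains the bound $(nDk)^{O(k)}R\cdot\polylog R$ of \cite[Theorem 1]{BEGM15}. In view of \cite{OAI26}, the contribution of this paper is the proof and not the bound. The proof consists of four short lemmas. It takes for granted only the existence of a uniformly optimal situation and textbook facts on finite Markov chains. It needs no decomposition into ergodic classes, no enumeration, no solver for deterministic games, and no linear or convex programming.

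\subsection{Main ideas of the proof}

A potential $x\in\RR^V$ changes the reward of an arc $(v,u)$ to $r(v,u)+x(u)-x(v)$. Let $m_x(v)$ be the best changed reward for the owner of $v$, or the expected one if $v$ is random. For $M>0$, the equation $x=Mm_x$ describes a discounted game, and its solution is close to $M\mu$. But $M$ may have to be exponentially large before that game reveals the optimal strategies, even for $k=1$ \cite{BEGM13}. We overcome this in two steps.

\begin{enumerate}
\item \emph{Rounding.} In any situation, the mean payoff of an absorbing class is a fraction with denominator at most $Q=nD^k$. We therefore ask only for $x\le M\up{m_x}$, where $\up{\cdot}$ rounds up to such a fraction. Starting above $M\mu$, we lower violating potentials in steps of $1/(2Q^2)$. Although the step does not shrink as $M$ grows, the process stops within $O(RQ)$ of $M\mu$. The reason is that rounding causes no error on absorbing classes, and a set containing no such class is left within $Q$ moves on average.

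\item \emph{Scaling.} Since the error does not depend on $M$, doubling the result and adding $O(RQ)$ gives a starting point within $O(RQ)$ of $2M\mu$. Thus each further bit of $\mu$ costs only $O(nRQ^3)$ steps. After polynomially many doublings, the locally optimal moves of \Max\ form an optimal strategy.
\end{enumerate}

The individual tools have precedents. Potential transformations come from \cite{GKK88}. Repairing local inequalities one position at a time is the progress measure method of Jurdzi\'nski \cite{Jur00} and of Brim et al.\ \cite{BCDGR11}. Comin and Rizzi \cite{CR17} combined that method with Farey fractions for deterministic games. Also for deterministic games, scaling of rewards appears in \cite{DKZ19}, and a gradually increased discount factor in \cite{LS24}. Obtaining exact answers from approximate values is as in \cite{ZP96}. Lemma~\ref{l-exit} is standard. Lemma~\ref{l-den} follows the use of the tree formula in \cite{Sko21,ABS21}, and estimates of this kind also underlie \cite{BEGM15,AGKS22}. What we add is the rounded inequality, with an error bound that is independent of $M$ and holds without ergodicity.

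\section{Preliminaries}

Inequalities between vectors, and sums of a vector and a scalar, are understood componentwise. We write $z[U]$ and $P[U;U']$ for subvectors and submatrices. Throughout,
\[
Q=nD^k,\qquad \eps=\frac1{2Q^2},\qquad C=2RQ,\qquad N=(2DQ)^n.
\]
Let $\cF$ be the set of rationals with denominator at most $Q$. It contains $\ZZ$, and distinct elements of $\cF$ differ by at least $1/Q^2>\eps$. For $t\in\RR$, let $\up{t}$ be the least element of $\cF$ that is at least $t$, and $\dn{t}$ the greatest one that is at most $t$.

\subsection{Markov chains}

A situation $s$ turns the game into a Markov chain on $V$. Let $P_s$ be its transition matrix, $\rho_s(v)$ the expected reward of a move from $v$, and $\mu_s(v)$ the payoff \eqref{payoff} from $v$. An \emph{absorbing class} is a minimal non-empty set of positions that the chain cannot leave. We use the following classical facts; see \cite{KS60} for the first two and \cite{AT89} for the third.

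\begin{itemize}
\item[(M1)] $\mu_s=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}P_s^t\rho_s$. In particular, $P_s\mu_s=\mu_s$ and $-R\le\mu_s\le R$.
\item[(M2)] Each absorbing class $K$ supports a unique probability row vector $\pi_K$ with $\pi_KP_s=\pi_K$, and $\mu_s(v)=\pi_K\rho_s$ for all $v\in K$.
\item[(M3)] (Tree formula.) For $w\in K$ we have $\pi_K(w)=\tau(w)/\sum_{u\in K}\tau(u)$. Here $\tau(w)$ is the sum, over all spanning trees of $K$ directed towards $w$, of the product of the transition probabilities on the arcs of the tree.
\end{itemize}

\begin{lemma}\label{l-exit}
Suppose that $U\subseteq V$ contains no absorbing class of a situation $s$, and let $A=P_s[U;U]$. Then $I-A$ has a non-negative inverse whose row sums are at most $Q$.
\end{lemma}
\proof
The positions reachable from $v\in U$ include an absorbing class, so some simple path of the chain leads from $v$ out of $U$. It has at most $n$ arcs, of which at most $k$ are random, so it is followed with probability at least $D^{-k}$. Thus the row sums of $A^n$ are at most $1-D^{-k}$. Hence $\sum_{t\ge0}A^t$ converges, equals $(I-A)^{-1}$, and has row sums at most $n\sum_{j\ge0}(1-D^{-k})^j=Q$.
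\qed

\begin{lemma}\label{l-den}
Let $s$ be a situation.
\begin{itemize}
\item[(i)] If $v$ lies in an absorbing class, then $\mu_s(v)\in\cF$.
\item[(ii)] For every $v\in V$, the number $\mu_s(v)$ is rational with denominator at most $N$.
\end{itemize}
\end{lemma}
\proof
(i) Let $K$ be the class of $v$. By (M2) and (M3),
\[
\mu_s(v)=\frac{\sum_{w\in K}D^k\tau(w)\rho_s(w)}{\sum_{w\in K}D^k\tau(w)}.
\]
Both $\tau(w)$ and $\tau(w)\rho_s(w)$ are sums of products with at most one factor for each position, the factor of the root $w$ being $\rho_s(w)$ in the second case. The factor of a random position is a multiple of $1/D$, and all other factors are integers. So the numerator and the denominator above are integers. Moreover, $\tau(w)$ is the probability of obtaining a tree directed towards $w$ when the positions of $K\setminus\{w\}$ draw their successors independently. Hence $\tau(w)\le1$, and the denominator is at most $nD^k$.

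(ii) Let $U$ be the set of positions outside all absorbing classes. By (M1),
\[
D(I-P_s[U;U])\,\mu_s[U]=DP_s[U;V\setminus U]\,\mu_s[V\setminus U].
\]
By (i), the entries on the right have a common denominator at most $Q^n$. The matrix on the left is integral, and it is non-singular by Lemma~\ref{l-exit}. Its rows have $\ell_1$-norm at most $2D$, so its determinant is at most $(2D)^n$ in absolute value. Cramer's rule gives the claim.
\qed

\subsection{Solvability of BWR-games}

\begin{theorem}[Gillette \cite{Gil57}, Liggett and Lippman \cite{LL69}]\label{t-exist}
Every BWR-game has a uniformly optimal situation.
\end{theorem}

For the analysis, fix such a situation $s^*=(s_W^*,s_B^*)$, so that $\mu=\mu_{s^*}$. Then
\begin{equation}\label{opt}
\mu\le\mu_s\quad\text{and}\quad\mu\le P_s\mu\qquad\text{for every situation } s=(s_W^*,s_B).
\end{equation}
The first inequality is part of the definition of optimality. The second holds with equality at white and random positions, by (M1) for $s^*$. At a black position $v$, every arc $(v,u)$ satisfies $\mu(u)\ge\mu(v)$. Otherwise \Min\ would gain from $v$ by taking this arc first and following $s_B^*$ afterwards.

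\subsection{Potential transformations}

For a \emph{potential} $x\in\RR^V$, put $r_x(v,u)=r(v,u)+x(u)-x(v)$. (The sign of $x$ is opposite to that in \cite{BEGM15}.) The \emph{local value} of a position $v$ is
\[
m_x(v)=\begin{cases}
\max_{(v,u)\in E}r_x(v,u)&\text{if }v\in V_W,\\
\min_{(v,u)\in E}r_x(v,u)&\text{if }v\in V_B,\\
\sum_{(v,u)\in E}p(v,u)\,r_x(v,u)&\text{if }v\in V_R.
\end{cases}
\]
A pure stationary strategy is \emph{locally optimal} for $x$ if its arcs attain these maxima or minima. In a situation $s=(s_W,s_B)$, the expected transformed rewards form the vector
\[
d_{s,x}=\rho_s+P_sx-x,
\]
which does not change when a constant is added to $x$. By the definitions,
\begin{equation}\label{local}
\begin{aligned}
d_{s,x}&\ge m_x&&\text{if $s_W$ is locally optimal for $x$},\\
d_{s,x}&\le m_x&&\text{if $s_B$ is locally optimal for $x$}.
\end{aligned}
\end{equation}

\section{General BWR-games}

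\subsection{Description of the scaling algorithm}

Algorithm~\ref{alg} finds an optimal strategy of \Max. A second run, with the roles exchanged, will find one of \Min. We call one complete execution of the while loop a \emph{phase}, and one subtraction of $\eps$ a \emph{step}. In each step, any violating position may be chosen.

\begin{algorithm}[ht]
\caption{SCALE$(\cG)$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A BWR-game $\cG$
\ENSURE A pure stationary strategy of \Max, optimal from every position
\STATE $M:=1$; \ $x(v):=R$ for all $v\in V$
\LOOP
\WHILE{some position $v$ has $x(v)>M\up{m_x(v)}$}
\STATE $x(v):=x(v)-\eps$
\ENDWHILE
\IF{$M>(2C+1)N^2$}
\RETURN a strategy $s_W$ that is locally optimal for $x$
\ENDIF
\STATE $M:=2M$; \ $x:=2(x+C+1)$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{A comparison lemma}

The next lemma concerns a single Markov chain. It yields both the correctness and the running time of the algorithm. Note that the error $C$ does not depend on $M$.

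\begin{lemma}\label{l-comp}
Let $s$ be a situation, $M>0$, $x\in\RR^V$, and $g\in[-R,R]^V$.
\begin{itemize}
\item[(i)] Suppose that $g\ge\mu_s$, $g\ge P_sg$, and $d_{s,x}(v)>\dn{g(v)}$ whenever $x(v)>Mg(v)$. Then $x\le Mg+C$.
\item[(ii)] Suppose that $g\le\mu_s$, $g\le P_sg$, and $d_{s,x}(v)<\up{g(v)}$ whenever $x(v)<Mg(v)$. Then $x\ge Mg-C$.
\end{itemize}
\end{lemma}
\proof
Part (ii) follows from (i) by negating $r$, $x$ and $g$. To prove (i), put $z=x-Mg$ and $U=\{v\in V\mid z(v)>0\}$. We may assume that $U\ne\emptyset$.

Suppose that $U$ contains an absorbing class $K$, and let $\theta=\pi_K\rho_s$. For $v\in K$ we have $\theta=\mu_s(v)\le g(v)$. Since $\theta\in\cF$ by Lemma~\ref{l-den}(i), it follows that
\[
\theta\le\dn{g(v)}<d_{s,x}(v)\qquad\text{for all }v\in K.
\]
But $\pi_KP_s=\pi_K$ gives $\pi_Kd_{s,x}=\pi_K\rho_s=\theta$, a contradiction. So Lemma~\ref{l-exit} applies to $U$.

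For $v\in U$ we have $d_{s,x}(v)>\dn{g(v)}\ge-R$. Together with $g\ge P_sg$, this gives
\[
(z-P_sz)(v)\le(x-P_sx)(v)=\rho_s(v)-d_{s,x}(v)\le2R.
\]
As $z\le0$ outside $U$, we obtain $(I-P_s[U;U])\,z[U]\le2R$. Multiplying by the inverse from Lemma~\ref{l-exit} yields $z[U]\le2RQ=C$.
\qed

\subsection{Analysis of one phase}

\begin{lemma}\label{l-phase}
Suppose that a phase starts with $x\ge M\mu$.
\begin{itemize}
\item[(i)] Throughout the phase, $x\ge M\mu-C-1$. In particular, the phase ends.
\item[(ii)] At its end, $x\le M\mu_s+C$ for every situation $s=(s_W,s_B)$ in which $s_W$ is locally optimal for $x$. In particular, $x\le M\mu+C$.
\end{itemize}
\end{lemma}
\proof
(i) Let $x$ be the potential at any moment of the phase. Let $s=(s_W^*,s_B)$, where $s_B$ is locally optimal for $x$. We apply Lemma~\ref{l-comp}(ii) with $g=\mu$ and the potential $x+\eps$. Its first two hypotheses are \eqref{opt}.

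To check the third, let $x(v)+\eps<M\mu(v)$. Then $x(v)$ has been lowered in this phase. Let $y$ be the potential just before this last happened, and put $f=\up{m_y(v)}$. We have $y\ge x$ and $y(v)=x(v)+\eps$. Thus $r_x(v,u)\le r_y(v,u)+\eps$ on every arc leaving $v$, and so $m_x(v)\le m_y(v)+\eps\le f+\eps$. Since the step was allowed,
\[
f<y(v)/M<\mu(v)\le\up{\mu(v)}.
\]
Both $f$ and $\up{\mu(v)}$ belong to $\cF$, so they differ by more than $\eps$. By \eqref{local},
\[
d_{s,x+\eps}(v)=d_{s,x}(v)\le m_x(v)\le f+\eps<\up{\mu(v)},
\]
as required. Hence $x+\eps\ge M\mu-C$, which proves (i).

(ii) We apply Lemma~\ref{l-comp}(i) with $g=\mu_s$. Its first two hypotheses hold with equality, by (M1). Let $x(v)>Mg(v)$. Since the phase has ended,
\[
\up{m_x(v)}\ge x(v)/M>g(v)\ge\dn{g(v)}.
\]
As $\dn{g(v)}\in\cF$, this forces $m_x(v)>\dn{g(v)}$, and so $d_{s,x}(v)>\dn{g(v)}$ by \eqref{local}. Hence $x\le M\mu_s+C$. For the last claim take $s_B=s_B^*$, for which $\mu_s\le\mu$.
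\qed

\begin{remark}
Part (i) would fail if the while loop tested $x(v)>Mm_x(v)$ without rounding. Consider a cycle of positions of out-degree one whose mean reward $\theta$ is not a multiple of $\eps$. Its local values are multiples of $\eps$ with average $\theta$, so one of them is at most $\eps\lfloor\theta/\eps\rfloor<\theta$. At that position, the phase would end with an error at least proportional to $M$.
\end{remark}

\subsection{Correctness and running time analysis}

\noindent{\bf Proof of Theorem~\ref{t-main}.}~
We first show that every phase starts with
\begin{equation}\label{start}
M\mu\le x\le M\mu+4C+2.
\end{equation}
This holds for the first phase because $-R\le\mu\le R$. If it holds for some phase, then by Lemma~\ref{l-phase} that phase ends with $M\mu\le x+C+1\le M\mu+2C+1$. Doubling gives \eqref{start} for the next phase.

\medskip
\noindent\emph{Correctness.}
Let $s_W$ be the returned strategy, and let $s=(s_W,s_B)$ with any pure stationary $s_B$. In the last phase, the two parts of Lemma~\ref{l-phase} give
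\[
\mu_s\ge\frac{x-C}{M}\ge\mu-\frac{2C+1}{M}>\mu-\frac1{N^2}.
\]
By Lemma~\ref{l-den}(ii), the numbers $\mu_s(v)$ and $\mu(v)=\mu_{s^*}(v)$ are either equal or at least $1/N^2$ apart. Therefore $\mu_s\ge\mu$.

Now exchange the players and negate the rewards. This negates the payoff of every situation, and hence the values. A second run thus returns a strategy $\hat s_B$ of \Min\ that holds every pure stationary strategy of \Max\ to at most $\mu$ in $\cG$.

These two guarantees extend to arbitrary opposing strategies. Indeed, fixing $s_W$ or $\hat s_B$ in $\cG$ leaves a BWR-game, in which the opponent has a pure stationary best reply by Theorem~\ref{t-exist}. So $(s_W,\hat s_B)$ is uniformly optimal. Its payoff vector $\mu$ is found in polynomial time by solving the linear equations in (M2) and in the proof of Lemma~\ref{l-den}(ii).

\medskip
\noindent\emph{Running time.}
Put $L=n\log(2Q)+\log R$. Since $D\le Q$, there are $O(\log(CN^2))=O(L)$ phases. By \eqref{start} and Lemma~\ref{l-phase}(i), each coordinate of $x$ drops by at most $5C+3$ in a phase. So a phase has at most
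\[
n(5C+3)/\eps=O(nRQ^3)
\]
steps. Computing $m_x$ takes $O(|E|)$ arithmetic operations, and each rounding takes $O(Q)$ by the formula $\up{t}=\min_{1\le q\le Q}\lceil qt\rceil/q$. Hence one test of the while condition takes $O(|E|+nQ)=O(nQ)$ operations. The total is
\[
O(n^2Q^4RL)=O(n^6D^{4k}RL)
\]
operations. All potentials are multiples of $\eps$ of absolute value at most $MR+4C+2$, so all numbers have $O(L)$ bits. As $L$ is polynomial in $n$, $\log D$ and $\log R$, the theorem follows.
\qed

The bound of Theorem~\ref{t-main} does not involve the number of distinct values or of terminals. It therefore also covers the refined bounds stated at the end of \cite{BEGM15}. In particular, a simple stochastic game with fair coin tosses is a BWR-game with $D\le2$ and $R=1$. We thus recover the following known fact, for which \cite{IM12} has a better dependence on $k$.

\begin{corollary}
A simple stochastic game with $n$ positions, whose $k$ random positions are fair coin tosses, can be solved in $16^k\poly(n)$ time.
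\end{corollary}

\end{document}
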